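# On the stretched-exponential worst-case complexity of a non-monotone line search with unbounded step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** The non-monotone line search analyzed by Grapiglia and Sachs (Comput Optim Appl 68:555–577, 2017) adds a summable term $\nu_k$ to the Armijo condition and lets the trial step size grow without a cap. We determine its worst-case complexity, up to constant factors in the exponent, on convex functions with Lipschitz continuous gradient and a minimizer within a given distance of the starting point. With steepest descent directions and a given positive bound on $\sum\nu_k$, reducing the optimality gap to $\epsilon$ takes $\exp(\Theta(\epsilon^{-n/(n+2)}))$ iterations in the worst case in dimension $n\ge2$, and $\exp(\Theta(\epsilon^{-1}))$ in infinite dimension. For the fixed choice $\nu_k=\bar\nu(k+1)^{-s}$, with $\bar\nu>0$ and $s>1$, the complexity is $\exp(\Theta(\epsilon^{-n/(sn+2)}))$. The upper bounds hold for all gradient-related directions, and the lower bounds hold for all values of the line search parameters. In particular, the $\mathcal O(\epsilon^{-1})$ bound stated for this method fails, and no polynomial bound holds even in the plane. For scaled steepest descent directions, a cap on the step size restores the order $\mathcal O(\epsilon^{-1})$.

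**Keywords** Convex optimization · Non-monotone line search · Worst-case complexity · Lower bounds

## 1 Introduction

Non-monotone line searches accept steps that the Armijo rule would reject, in the hope that longer steps pay off later. The best known rules are those of Grippo, Lampariello and Lucidi [12] and of Zhang and Hager [17]. Sachs and Sachs [15] treated several rules at once by means of the test

$$f(x_k+td_k)\le f(x_k)+\rho t\langle\nabla f(x_k),d_k\rangle+\nu_k,\tag{1}$$

where $\rho\in(0,1)$ and the numbers $\nu_k\ge0$ are summable. A relaxation of this kind was used earlier by Li and Fukushima [13].

Most complexity results for such rules concern approximate stationarity. Bounds of $\mathcal O(\epsilon^{-2})$ iterations were obtained by Cartis, Sampaio and Toint [6] for the rule of [12], and by Grapiglia and Sachs [10] for (1). Later work covers non-summable sequences [11], Metropolis-type relaxations [1,11] and direct search [8].

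For convex objectives and directions that are multiples of the negative gradient, Theorem 2 in [10] states that $\mathcal O(\epsilon^{-1})$ iterations suffice to obtain $f(x_k)-f(x^*)\le\epsilon$. This statement is strong in two respects. Its constant involves the initial distance $\|x_0-x^*\|$, whereas line search analyses such as [7] use the size of a level set. Moreover, the algorithm enlarges its trial step size after every iteration and imposes no upper bound on it.

We show that this statement does not hold, and we find the correct order. Fix the line search parameters, the Lipschitz constant of the gradient and a bound on $\|x_0-x^*\|$. For steepest descent directions, the worst-case number of iterations on convex functions behaves as follows when $\epsilon\to0$.

| Relaxation | Dimension $2\le n<\infty$ | Infinite dimension |
|---|---|---|
| worst sequence with $\sum\nu_k\le S$, where $S>0$ | $\exp(\Theta(\epsilon^{-n/(n+2)}))$ | $\exp(\Theta(\epsilon^{-1}))$ |
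| $\nu_k=\bar\nu(k+1)^{-s}$, where $\bar\nu>0$, $s>1$ | $\exp(\Theta(\epsilon^{-n/(sn+2)}))$ | $\exp(\Theta(\epsilon^{-1/s}))$ |

For instance, $\nu_k=(k+1)^{-2}$ gives $\exp(\Theta(\epsilon^{-1/3}))$ in the plane. The constants in the upper bounds do not depend on $n$, while those in the lower bounds may. As is usual for worst-case bounds, the hard function depends on $\epsilon$.

In our example, the relaxation lets the iterates bounce across a level set that is almost a cone. They move geometrically away from the minimizer while the step size grows. Backtracking then forces short steps in a region where the gradient is exponentially small. The dimension limits the number of bounces that convexity allows.

Several ingredients come from earlier work. Prescribing the iterates and then interpolating is the method used by Cartis, Gould and Toint [5] for non-convex problems, and we rely on the convex interpolation theorem of Taylor, Hendrickx and Glineur [16]. Our upper bound uses the mean width of nested convex hulls as a potential, an idea of Manselli and Pucci [14]. The square-root relation between the depth and the width of a cap, which enters both bounds, is familiar from polytope approximation [9]. The closest counterexamples known to us concern other phenomena: non-convergent iterates under exact line search [3], and the failure of an Armijo–Wolfe search on a nonsmooth function [2].

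Section 2 states the algorithm and two auxiliary results. The upper bounds are proved in Sect. 3 and the matching lower bounds in Sect. 4. Section 5 treats capped step sizes, and Sect. 6 collects the conclusions.

## 2 Preliminaries

Let $X$ be a real Hilbert space of dimension $n\in\{2,3,\dots,\infty\}$, with the convention $1/\infty=0$. We consider the minimization of $f:X\to\mathbb R$ by the following method, which stops if it meets a zero gradient.

**Algorithm 1.** ([10, Algorithm 1])

**Step 0** Choose $x_0\in X$, $\alpha_0>0$ and $\beta,\rho\in(0,1)$. Set $k:=0$.

**Step 1** Choose a descent direction $d_k$ and a number $\nu_k\ge0$.

**Step 2** Let $t_k$ be the first of the trial values $t=\alpha_k,\beta\alpha_k,\beta^2\alpha_k,\dots$ that satisfies (1).

**Step 3** Set $x_{k+1}=x_k+t_kd_k$ and $\alpha_{k+1}=t_k/\beta$. Increase $k$ by one and return to Step 1.

We use the following assumptions, in which $L,c_1,c_2,D,S$ are positive constants.

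**A1** The function $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.

**A2** The directions satisfy $\langle\nabla f(x_k),d_k\rangle\le-c_1\|\nabla f(x_k)\|^2$ and $\|d_k\|\le c_2\|\nabla f(x_k)\|$.

**A3** The function $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.

**A4** The relaxation terms satisfy $\sum_k\nu_k\le S$.

Write

$$g_k=\nabla f(x_k),\quad F_k=f(x_k)-f(x^*),\quad R_k=\|x_k-x^*\|,\quad E_k=F_k+\sum_{i\ge k}\nu_i,$$

and let $N_\epsilon$ be the first index $k$ with $F_k\le\epsilon$. Note that $E_0\le B:=LD^2/2+S$. The first lemma is essentially Lemma 2 and inequality (10) of [10].

**Lemma 1** *Suppose that A1–A4 hold. Let $\bar\alpha=\min\{\alpha_0,\,2(1-\rho)c_1/(Lc_2^2)\}$ and $\kappa=\rho\beta c_1\bar\alpha$. Then $t_k\ge\beta\bar\alpha$ and*

$$E_k-E_{k+1}\ge\rho c_1t_k\|g_k\|^2\ge\max\Big\{\kappa\|g_k\|^2,\ \frac{\rho c_1}{c_2}\|g_k\|\,\|x_{k+1}-x_k\|\Big\}.\tag{2}$$

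*Proof* By A1 and A2, every $t\le2(1-\rho)c_1/(Lc_2^2)$ satisfies (1). Induction gives $\alpha_k\ge\bar\alpha$ and $t_k\ge\beta\bar\alpha$. Now (2) follows from (1) and A2. □

The second lemma builds a function with prescribed values and gradients that grows quickly outside the convex hull of the data.

**Lemma 2** *Let $\mathcal P\subset X$ be a finite set containing $0$. To each $x\in\mathcal P$ assign a continuous affine function $\ell_x$, the origin being assigned the zero function. Suppose that*

$$\ell_x(x)-\ell_y(x)\ge\frac1L\|\nabla\ell_x-\nabla\ell_y\|^2\quad\text{for all }x,y\in\mathcal P.\tag{3}$$

*Then there is a function $f$ satisfying A1, with $f(x)=\ell_x(x)$ and $\nabla f(x)=\nabla\ell_x$ for $x\in\mathcal P$, and*

$$f(y)\ge\frac L4\operatorname{dist}(y,\operatorname{conv}\mathcal P)^2\quad\text{for all }y\in X.\tag{4}$$

*Proof* By [16, Theorem 4], finitely many triples $(x_i,g_i,f_i)$ in a Euclidean space are interpolated by a convex function with $L'$-Lipschitz gradient if and only if

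$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac{\|g_i-g_j\|^2}{2L'}\quad\text{for all }i,j.$$

Apply this with $L'=L/2$ in the span of the points and gradients, and compose the interpolant with the orthogonal projection onto that span. The resulting function $\phi$ is non-negative, since $\phi(0)=0$ and $\nabla\phi(0)=0$. The function $\frac L4\operatorname{dist}(\cdot,\operatorname{conv}\mathcal P)^2$ is convex, has an $L/2$-Lipschitz gradient, and vanishes on $\mathcal P$ together with its gradient. Adding it to $\phi$ gives $f$. □

## 3 Worst-case complexity analysis: upper bounds

By convexity, $\|g_k\|\ge\epsilon/R_k$ for $k<N_\epsilon$. Summing (2), we obtain

$$N_\epsilon\le\frac{B}{\kappa\epsilon^2}\sup_{k<N_\epsilon}R_k^2.\tag{5}$$

It therefore suffices to bound the distance from the minimizer. The dimension enters through the following geometric estimate.

**Lemma 3** *Let $2\le n<\infty$, and let $u_1,\dots,u_m$ and $w_1,\dots,w_m$ be unit vectors in $\mathbb R^n$. Suppose that $\gamma_i:=\langle w_i,u_i\rangle>0$ and that $\langle w_i,u_j\rangle\le\gamma_i/4$ for $j>i$. Then*

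$$\sum_{i=1}^m\gamma_i^{n/2}\le38\cdot6^n.$$

*Proof* Put $H_i(v)=\max\{0,\langle v,u_i\rangle,\dots,\langle v,u_m\rangle\}$ and $H_{m+1}=0$. On the ball $\|v\|\le6$ we have $0\le H_{i+1}\le H_i\le6$.

Fix $i$ and write $u_i=\gamma_iw_i+(1-\gamma_i^2)^{1/2}w'$ with a unit vector $w'\perp w_i$. Consider the vectors

$$v=aw_i+bw'+y,\qquad a\in[4,5],\quad b\in[1,2],\quad y\perp w_i,w',\quad\|y\|^2\le\gamma_i.$$

They lie in the ball and fill a set of volume $\omega_{n-2}\gamma_i^{(n-2)/2}$, where $\omega_d$ is the volume of the unit ball of $\mathbb R^d$ and $\omega_0=1$. For these vectors,

$$H_i(v)\ge a\gamma_i+b(1-\gamma_i),\qquad H_{i+1}(v)\le\frac{a\gamma_i}4+\sqrt{b^2+\gamma_i}\le\frac{a\gamma_i}4+b+\frac{\gamma_i}2.$$

Thus $H_i(v)-H_{i+1}(v)\ge\gamma_i/2$. Integrating over the ball and summing over $i$ yields

$$\frac{\omega_{n-2}}2\sum_i\gamma_i^{n/2}\le6^{n+1}\omega_n.$$

The claim follows from $\omega_n/\omega_{n-2}=2\pi/n\le\pi$. □

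As a consequence, a convex function cannot have small gradients above a given level at too many different distances from a minimizer.

**Lemma 4** *Let $f$ be convex and differentiable with a minimizer $x^*$. For $\eta>0$, define*

$$\sigma(r)=\inf\{\|\nabla f(x)\|:\ \|x-x^*\|\le r,\ f(x)-f(x^*)\ge\eta\}.$$

*Then, for $0<R<R'$,*

$$\log\frac{R'}R\le324\left(\frac1\eta\int_R^{R'}\sigma(r)\,dr\right)^{1/(1+2/n)}.$$

*Proof* We may assume that $x^*=0$, that $f(0)=0$ and that the integral is finite. Put $\varphi(r)=r\sigma(r)/\eta$. Convexity gives $\langle\nabla f(x),x\rangle\ge f(x)$, so $\varphi\ge1$. This settles the case $n=\infty$.

Let $n<\infty$. For integers $m$ and $l\ge0$, let $a_{m,l}$ be the supremum of $\eta/(\|x\|\|\nabla f(x)\|)$ over the cell

$$\{x:\ 2^{m-1}<\|x\|\le2^m,\quad2^l\eta\le f(x)<2^{l+1}\eta\},$$

with $a_{m,l}=0$ if the cell is empty. Fix $l$, and pick finitely many points $y_1,y_2,\dots$ from cells whose indices $m$ are strictly increasing and congruent modulo 4. For $j>i$ we have $\|y_j\|\ge8\|y_i\|$ and

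$$\langle\nabla f(y_i),y_j\rangle\le\langle\nabla f(y_i),y_i\rangle+f(y_j)-f(y_i)\le2\langle\nabla f(y_i),y_i\rangle.$$

Hence Lemma 3 applies to $u_i=y_i/\|y_i\|$ and $w_i=\nabla f(y_i)/\|\nabla f(y_i)\|$, and here $\gamma_i\ge2^l\eta/(\|y_i\|\|\nabla f(y_i)\|)$. Taking suprema, and summing over the four residue classes and over $l$, we get

$$\sum_{m,l}a_{m,l}^{n/2}\le4\cdot38\cdot6^n\sum_{l\ge0}2^{-ln/2}\le304\cdot6^n.$$

By definition, $1/\varphi(r)\le\sup\{2^ma_{m,l}/r:\ 2^{m-1}<r,\ l\ge0\}$. Therefore

$$\int_0^\infty\varphi^{-n/2}\frac{dr}r\le\sum_{m,l}a_{m,l}^{n/2}\int_{2^{m-1}}^\infty\Big(\frac{2^m}r\Big)^{n/2}\frac{dr}r\le304\cdot6^n\,2^{n/2}\le18^{n+2}.$$

The result now follows from Hölder's inequality

$$\int_R^{R'}\frac{dr}r\le\left(\int_R^{R'}\varphi\,\frac{dr}r\right)^{\frac n{n+2}}\left(\int_R^{R'}\varphi^{-n/2}\,\frac{dr}r\right)^{\frac2{n+2}}.\qquad\square$$

**Lemma 5** *Suppose that A1–A4 hold. If $i<j$ and $F_k\ge\eta>0$ for $i\le k<j$, then*

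$$R_j\le R_i\exp\left(324\Big(\frac{c_2E_i}{\rho c_1\eta}\Big)^{1/(1+2/n)}\right).$$

*Proof* Assume that $R_j>R_i$. For each $r\in[R_i,R_j)$ there is an index $k\in[i,j)$ with $R_k\le r<R_{k+1}$, and then $\sigma(r)\le\|g_k\|$. By (2),

$$\int_{R_i}^{R_j}\sigma(r)\,dr\le\sum_{k=i}^{j-1}\|g_k\|\|x_{k+1}-x_k\|\le\frac{c_2E_i}{\rho c_1}.$$

It remains to apply Lemma 4. □

We can now state the first complexity bound.

**Theorem 1** *Suppose that A1–A4 hold. Then, for every $\epsilon>0$,*

$$N_\epsilon\le\frac{BD^2}{\kappa\epsilon^2}\exp\left(648\Big(\frac{c_2B}{\rho c_1\epsilon}\Big)^{1/(1+2/n)}\right).$$

*Proof* Use Lemma 5 with $i=0$ and $\eta=\epsilon$ in (5). □

The exponent improves when the relaxation decays at a known rate.

**Theorem 2** *Suppose that A1–A3 hold and that $\nu_k\le\bar\nu(k+1)^{-s}$, where $\bar\nu>0$ and $s>1$. Then*

$$N_\epsilon\le\exp\big(C\epsilon^{-1/(s+2/n)}\big)\quad\text{for all }\epsilon\in(0,1],$$

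*where $C$ depends only on $L,D,c_1,c_2,\alpha_0,\beta,\rho,\bar\nu$ and $s$.*

*Proof* Assumption A4 holds with $S=\bar\nu s/(s-1)$. Below, $C$ denotes various constants with the stated dependence. Put

$$K=\lceil\epsilon^{-1/(s+2/n)}\rceil,\qquad H=2\epsilon+2\sum_{k\ge K}\nu_k.$$

Then $H/\epsilon\le CK^{1+2/n}$ and $\log(1/\epsilon)\le CK$. Since $t_k\le\alpha_0\beta^{-k}$, inequality (2) gives

$$\|x_{k+1}-x_k\|^2\le c_2^2t_k^2\|g_k\|^2\le\frac{c_2^2\alpha_0B}{\rho c_1}\beta^{-k}.$$

Hence $R_k\le e^{CK}$ for $k\le K$.

As $\{E_k\}$ is non-increasing, the indices $K\le k<N_\epsilon$ split into consecutive blocks. In each of the first blocks, $2^mH<E_k\le2^{m+1}H$ for some integer $m\ge0$, and there are at most $CK$ of these. In the last block, which may be empty, $E_k\le H$.

In a block of the first kind, $F_k\ge E_k-H/2\ge2^{m-1}H$. Lemma 5 with $\eta=2^{m-1}H$ shows that $R_k$ grows by at most a constant factor during the block, including the step that leaves it. In the last block, Lemma 5 with $\eta=\epsilon$ bounds the growth factor by $e^{CK}$. Thus $R_k\le e^{CK}$ for all $k<N_\epsilon$, and (5) completes the proof. □

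## 4 Worst-case complexity analysis: lower bounds

Throughout this section, write $X=\mathbb R\times X'$ and fix $r\in(0,1/6]$ so small that

$$q_0:=1+r^2/2\quad\text{and}\quad q:=1+3r^2\quad\text{satisfy}\quad q^2\le1/\beta.$$

The integer $T$ will be the number of bounces. Constants may depend on $n$ and on the fixed parameters, but never on $T$.

We first choose the directions in which the bounces take place. Consecutive directions are almost opposite, and distinct directions are well separated.

**Lemma 6** *There is $b_n>0$ such that, for all large $T$ and $\delta=rT^{-1/n}$, there are unit vectors $W_0,W_1,\dots\in X'$ with the following properties:*

(i) *$\|W_k+W_{k+1}\|\le\delta$ for all $k$;*

(ii) *for $i\ne j$, either $\|W_i-W_j\|\ge5\delta/4$, or $W_i=W_j$ and $|i-j|\ge b_nT^{1-2/n}$.*

*Proof* For $n=2$, take $W_k=(-1)^k$.

For $n=3$, identify $X'$ with $\mathbb C$. Let $P$ be the least odd integer with $P\ge\pi/\delta$, so that $3\delta/4\le\pi/P\le\delta$. Take $W_k=(-e^{\mathrm i\pi/P})^k$. Then (i) holds, and the sequence runs periodically through all the $P$-th roots of unity. These are at least $2\sin(\pi/P)\ge5\delta/4$ apart.

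For $4\le n<\infty$, put $m=n-2$ and $I=2\lfloor1/(8\delta\sqrt m)\rfloor$. Since $I$ is even and $m\ge2$, the grid graph on $\{0,\dots,I-1\}^m$ has a Hamiltonian cycle. Let $a_0,a_1,\dots$ run through it periodically, and set

$$W_k=(-1)^k\Phi(0.9\,\delta a_k),\qquad\Phi(v)=\big(\sqrt{1-\|v\|^2},\,v\big).$$

All arguments of $\Phi$ lie in the ball $\|v\|\le1/4$, on which $\Phi$ multiplies distances by a factor between $1$ and $4/\sqrt{15}$. This gives (i). The grid is bipartite, so distinct vertices whose indices have the same parity are at least $\sqrt2$ apart, and $0.9\sqrt2>5/4$. For indices of different parity, $\|W_i-W_j\|>1$. The period $I^m$ is of order $T^{1-2/n}$, so (ii) holds.

For $n=\infty$, take orthonormal vectors $e_*,e_0,e_1,\dots$ and put

$$W_k=(-1)^k\Big(\sqrt{1-\delta^2}\,e_*+\frac\delta{\sqrt2}(e_k+e_{k+1})\Big).$$

Then $\|W_k+W_{k+1}\|=\delta$, and $\|W_i-W_j\|\ge\sqrt2\,\delta$ for $i\ne j$. □

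Next we construct an expanding polygonal path. Each of its edges is normal to a hyperplane that supports the whole path at the starting point of that edge.

**Lemma 7** *There is $c>0$ such that, for all large $T$, there are points $Q_0,\dots,Q_{T+1}\in X$ and numbers $z_0=1,z_1,\dots,z_{T+1}$ with the following properties. Here $\Delta_k=Q_k-Q_{k+1}$, and the indices $i,j,k$ range over $\{0,\dots,T\}$.*

(a) *$q_0\le z_{k+1}/z_k\le q$ and $\|Q_k\|\le2z_k$.*

(b) *$rz_k\le\|\Delta_k\|\le z_k$ and $\|\Delta_k\|\le qz_k\|\Delta_0\|$.*

(c) *$\langle\Delta_i,Q_i\rangle\ge cT^{-2/n}z_i^2$, and $\langle\Delta_i,Q_i-Q_j\rangle\ge cT^{-2/n}z_i\max\{z_i,z_j\}$ for $j\ne i$.*

(d) *$\langle\Delta_{k+1},Q_{k+1}-Q_k\rangle\ge\frac r8z_k\|\Delta_{k+1}\|$ for $k<T$.*

(e) *There is a unit vector $e\perp\Delta_T$ with $\langle e,Q_T\rangle\ge z_T/2$ and $\langle e,Q_j\rangle\le\langle e,Q_T\rangle$ for all $j$.*

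*Proof* Let $\psi(u)=u-1+\exp(-u)\ge0$, and define

$$h=\frac r{40}\min\{r^2,\,b_n\psi(\log q_0)\}\,T^{-2/n},\qquad Y(z)=rz\Big(1-\frac{\log z}{8T}\Big).$$

On $[1,2^{T+1}]$ we have $3r/4\le Y'(z)\le Y(z)/z\le r$. With $W_k$ from Lemma 6, the points will be

$$Q_k=(z_k,y_kW_k),\qquad y_k=Y(z_k).$$

Given $z_k$ and a candidate $z_{k+1}\in[z_k,2z_k]$, write $y_kW_k-y_{k+1}W_{k+1}=m_kV_k$ with $m_k>0$ and $\|V_k\|=1$. Put

$$\chi_k=\langle V_k,W_k\rangle,\qquad\zeta_k=\chi_kY'(z_k)-h.$$

Since $-\langle W_k,W_{k+1}\rangle\ge1-r^2/2$, we have

$$(1-r^2/2)(y_k+y_{k+1})\le m_k\chi_k\le m_k\le y_k+y_{k+1}.\tag{6}$$

Hence $\chi_k\in[7/8,1]$, $m_k\in[rz_k,3rz_k]$ and $\zeta_k\in[r/2,r]$. The product $m_k\zeta_k$ depends continuously on the candidate and lies in $[r^2z_k/2,\,3r^2z_k]$. By the intermediate value theorem, we can choose $z_{k+1}$ so that $z_{k+1}-z_k=m_k\zeta_k$. This proves (a), and it gives

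$$\Delta_k=m_kp_k,\qquad p_k=(-\zeta_k,V_k),\qquad1\le\|p_k\|\le1+r^2/2.$$

From (6) and $y_1\ge y_0=r$ we obtain

$$\|\Delta_k\|\le rz_k(2+3r^2)(1+r^2/2),\qquad\|\Delta_0\|\ge r(2-r^2).$$

Together with $m_k\ge rz_k$, these imply (b).

We claim that

$$\langle V_i,W_i-W_j\rangle\ge\|W_i-W_j\|^2/20.\tag{7}$$

We may assume that $d=\|W_i-W_j\|$ is non-zero, so that $\delta\le4d/5$. Let $\theta=y_{i+1}/(y_i+y_{i+1})\le q/2\le11/20$. The vector $W_i-\theta(W_i+W_{i+1})$ has norm at most one and direction $V_i$. Its inner product with $W_i-W_j$ is at least $d^2/2-\theta\delta d\ge d^2/20$. This proves (7).

A direct computation gives

$$Y(z_i)+Y'(z_i)(z_j-z_i)-Y(z_j)=\frac{rz_j}{8T}\,\psi\Big(\log\frac{z_j}{z_i}\Big),$$

and consequently

$$\langle p_i,Q_i-Q_j\rangle=\chi_i\frac{rz_j}{8T}\,\psi\Big(\log\frac{z_j}{z_i}\Big)+y_j\langle V_i,W_i-W_j\rangle+h(z_i-z_j).\tag{8}$$

The first two terms on the right are non-negative. For $j<i$, the third is at least $(1-1/q_0)hz_i$.

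Let $j>i$. If $W_j\ne W_i$, the second term is at least $rz_j\delta^2/20\ge2hz_j$ by (7). If $W_j=W_i$, then $j-i\ge b_nT^{1-2/n}$. Since $\psi$ is convex and increasing on $[0,\infty)$ with $\psi(0)=0$, we have $\psi(\log(z_j/z_i))\ge(j-i)\psi(\log q_0)$, so the first term is at least $2hz_j$. In both cases the right-hand side of (8) is at least $hz_j$. Moreover,

$$\langle p_i,Q_i\rangle=\chi_i\big(y_i-z_iY'(z_i)\big)+hz_i\ge hz_i.$$

Multiplying these estimates by $m_i\ge rz_i$ proves (c).

For (d), take $i=k+1$ and $j=k$ in (8) and keep only the second term. Since $\|W_{k+1}-W_k\|^2\ge4-r^2$, this term is at least $rz_k/7\ge rz_k\|p_{k+1}\|/8$.

Finally, let $e=(1,\zeta_TV_T)/\|p_T\|$. This is a unit vector orthogonal to $p_T$. By (7),

$$\|p_T\|\langle e,Q_j\rangle\le z_j+\zeta_Ty_j\chi_T\le z_T+\zeta_Ty_T\chi_T=\|p_T\|\langle e,Q_T\rangle,$$

which gives (e). □

We now make Algorithm 1 follow this path and then slow down at its far end. The same function works for a whole range of relaxation sequences.

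**Theorem 3** *Let $n\in\{2,\dots,\infty\}$, $\beta,\rho\in(0,1)$, $s\ge1$ and $\alpha_0,L,D,S,\underline\nu>0$ be given. There is $a>0$ such that, for all large $T$, there are $f$ and $x_0$ satisfying A1 and A3 with the following property. If $d_k=-\nabla f(x_k)$ and*

$$0\le\nu_k\le S\ \text{ for all }k,\qquad\nu_k\ge\underline\nu\,T^{-s}\ \text{ for }k<2T,\tag{9}$$

*then Algorithm 1 satisfies $F_k>aT^{-(s+2/n)}$ for all $k\le\exp(aT)$.*

*Proof* We prescribe a trajectory in three parts, interpolate it by Lemma 2, and then check every decision of the line search. Define

$$\gamma=\frac{(1-\beta)D}2,\qquad A=2\sqrt{\frac{S+2}L},\qquad b=\frac{\beta A}{1-\beta}.$$

Fix an integer $k_1\ge2$ with

$$(\beta^{-1}-1)\,\gamma\,\frac r8\,q_0^{k_1}\ge A+D,\tag{10}$$

and put $\Lambda=\max\{\gamma^2/\underline\nu,\ 16/(Lc\beta^{k_1})\}$, with $c$ from Lemma 7. Let $M$ be the least non-negative integer with $\tau_0:=\alpha_0\beta^{-M}\ge\Lambda T^s$. For large $T$ we have $M\le T$ and $1\le\tau_0\le\Lambda T^s/\beta$.

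*The expanding part.* For $1\le k\le T$, set

$$\tau_k=\tau_0\beta^{-j_k},\qquad j_k=\min\Big\{k,\ k_1+\Big\lfloor\frac{2\log z_k}{\log(1/\beta)}\Big\rfloor\Big\}.$$

By Lemma 7(a) and $q^2\le1/\beta$, we have $\tau_k\in\{\tau_{k-1},\tau_{k-1}/\beta\}$, and $\tau_k=\tau_{k-1}/\beta$ for $k\le k_1$. Considering the two terms of the minimum separately, we also find

$$\tau_0\max\{z_k^2,qz_k\}\le\tau_k\le\tau_0\beta^{-k_1}z_k^2\qquad(1\le k\le T).$$

For $0\le k\le T$, define

$$u_k=\gamma Q_k,\qquad G_k=\frac{\gamma\Delta_k}{\tau_k},\qquad\ell_k(x)=2\mu+\langle G_k,x-u_k\rangle,\qquad\text{where }\mu=\frac{c\gamma^2\beta^{k_1}}{4\tau_0}T^{-2/n}.$$

Thus $u_{k+1}=u_k-\tau_kG_k$ for $k<T$, and $\mu$ is of exact order $T^{-(s+2/n)}$. Lemma 7(b) gives

$$\frac{\gamma r\beta^{k_1}}{\tau_0z_k}\le\|G_k\|\le\frac\gamma{\tau_0z_k},\qquad\|G_k\|\le\|G_0\|.\tag{11}$$

By the choice of $\Lambda$, and because $s\ge2/n$,

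$$\tau_k\|G_k\|^2\le\frac{\gamma^2}{\tau_0}\le\underline\nu\,T^{-s},\qquad\frac{4\|G_0\|^2}L\le\mu.\tag{12}$$

Lemma 7(c) gives, for $0\le i,j\le T$ with $i\ne j$,

$$\ell_i(0)\le-2\mu,\qquad\ell_i(u_j)\le2\mu-4\mu\max\{1,z_j/z_i\}.\tag{13}$$

*The initial part.* For $-M\le k<0$, put $\tau_k=\tau_0\beta^{-k}$ and $u_k=u_{k+1}+\tau_kG_0$. Then $\tau_{-M}=\alpha_0$. Since $\tau_0\|G_0\|\le\gamma$ and $\|u_0\|\le2\gamma$, we have

$$\|u_k-u_0\|\le\beta D/2\quad\text{and}\quad\|u_k\|\le D\qquad(-M\le k\le0).\tag{14}$$

*The slow part.* Put $Z=z_T\ge q_0^T$ and $J=\lceil Z^{1/4}\rceil$. Choose $\hat\tau\in\{\alpha_0\beta^j:j\in\mathbb Z\}$ with $Z^{3/2}\le\hat\tau<Z^{3/2}/\beta$, and let $\lambda=b/\hat\tau$. With $e$ from Lemma 7(e), define $\xi(x)=\langle e,x-u_T\rangle$ and

$$\ell^+=\ell_T-\lambda\xi,\qquad\ell^-=\ell_T+\beta\lambda\xi-\tfrac12(1+\beta)\lambda b.$$

Starting from $v_0=u_T$, set for $0\le i<J$

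$$v_{i+1}=\begin{cases}v_i-\hat\tau\,(G_T-\lambda e),&i\text{ even},\\ v_i-(\hat\tau/\beta)(G_T+\beta\lambda e),&i\text{ odd}.\end{cases}$$

Since $e\perp G_T$, we have $\xi(v_i)=0$ for even $i$ and $\xi(v_i)=b$ for odd $i$.

Let $\mathcal P$ consist of the points in the following table.

| Point | Assigned affine function | Intended step size |
|---|---|---|
| $0$ | $0$ | none |
| $u_k$, $-M\le k\le0$ | $\ell_0$ | $\tau_k$ |
| $u_k$, $1\le k<T$ | $\ell_k$ | $\tau_k$ |
| $v_i$, $i\le J$ even | $\ell^+$ | $\hat\tau$ |
| $v_i$, $i\le J$ odd | $\ell^-$ | $\hat\tau/\beta$ |

By (11), $\|v_i-u_T\|=\mathcal O(Z^{3/4})$ and $0\le2\mu-\ell_T(v_i)=\mathcal O(Z^{-1/4})$. All points of $\mathcal P$ have norm $\mathcal O(Z)$, so $|\ell^\pm-\ell_T|=\mathcal O(Z^{-1/2})$ on $\mathcal P$. For $0\le k<T$, (11) and (13) give

$$\ell_k(v_i)\le2\mu-\big(4\mu-\mathcal O(Z^{-1/4})\big)Z/z_k,$$

uniformly in $k$ and $i$. Now $Z$ grows exponentially in $T$, while $1/\mu$ and $\tau_0$ grow polynomially. Hence, for large $T$,

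$$\tfrac32\mu\le\ell_T(v_i)\le2\mu,\qquad|\ell^\pm-\ell_T|\le\tfrac12\mu\ \text{ on }\mathcal P,\qquad\ell_k(v_i)\le-\mu\quad(0\le k<T).\tag{15}$$

For the same reason, $\|\nabla\ell^\pm\|\le\|G_0\|$ and $4/L\le\hat\tau\le\tau_{T-1}$ for large $T$, and $\lambda/\|G_T\|=\mathcal O(\tau_0Z^{-1/2})\to0$.

*Interpolation.* All assigned gradients have norm at most $\|G_0\|$. By (12), condition (3) therefore holds whenever its left-hand side is at least $\mu$. It is trivial when the two affine functions coincide. We check the other cases using (13) and (15).

- At the origin, all other assigned functions are at most $-\mu$.
- At $u_k$ with $0\le k<T$, the assigned value is $2\mu$ and all other functions are at most $0$.
- At $u_k$ with $k<0$, let $\ell$ be any other assigned function. The difference $\ell_0-\ell$ is at least as large as at $u_0$, because $u_k-u_0$ is a positive multiple of $G_0$ and $\langle G_0-\nabla\ell,G_0\rangle\ge0$.
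- At $v_i$, the assigned value is at least $\mu$, and the functions $0,\ell_0,\dots,\ell_{T-1}$ are at most $0$.

It remains to compare $\ell^+$ and $\ell^-$ at $v_i$. Since $\ell^+-\ell^-=(1+\beta)\lambda(b/2-\xi)$, the assigned one exceeds the other by

$$\tfrac12(1+\beta)\lambda^2\hat\tau\ge\frac{(1+\beta)^2\lambda^2}L=\frac1L\|\nabla\ell^+-\nabla\ell^-\|^2.$$

Thus Lemma 2 provides a function $f$ satisfying A1, with minimizer $x^*=0$ and $f(0)=0$. We take $x_0=u_{-M}$, so that A3 holds by (14).

*The intended steps pass the test (1).* For $k<0$, the step from $u_k$ decreases $f$ by exactly $\tau_k\|G_0\|^2$.

For $0\le k<T$, we have $f(u_{k+1})=f(u_k)=2\mu$. This step belongs to iteration $k+M<2T$, so $\rho\tau_k\|G_k\|^2\le\nu_{k+M}$ by (9) and (12).

At $v_i$, the difference $f-\ell_T$ equals $0$ or $-(1-\beta)\lambda b/2$. For the intended step size $t\ge\hat\tau$, this gives

$$f(v_{i+1})-f(v_i)\le-t\|G_T\|^2+\lambda b\le-t\big(\|G_T\|^2-\lambda^2\big).$$

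Since $\|\nabla f(v_i)\|^2\le\|G_T\|^2+\lambda^2$ and $\lambda/\|G_T\|\to0$, the test holds for large $T$ even without relaxation.

*All longer trial steps fail.* The first trial value is the intended one at $u_k$ for $k\le k_1$, at every $u_k$ with $k<T$ and $\tau_k=\tau_{k-1}/\beta$, and at $v_i$ for odd $i$. At the remaining points, $f\le3\mu\le1$. By (4), a trial point at distance at least $A$ from $\operatorname{conv}\mathcal P$ has value at least $S+2$, so it is rejected. Two cases remain.

First, let $k_1<k<T$ and $\tau_k=\tau_{k-1}$. The only longer trial step leads to

$$y=u_{k+1}+(\beta^{-1}-1)(u_{k+1}-u_k).$$

Let $w=G_{k+1}/\|G_{k+1}\|$. Lemma 7(d) and (10) give $\langle w,y-u_{k+1}\rangle\ge A+D$. On the other hand, (13) and (15) show that $\ell_{k+1}\le2\mu$ at the origin, at $u_0,\dots,u_T$ and at all $v_i$. For these points $x$, this means $\langle w,x-u_{k+1}\rangle\le0$. By (14), it follows that $\langle w,x-u_{k+1}\rangle\le D$ on all of $\mathcal P$. Hence $y$ is rejected.

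Second, consider $v_i$ with $i$ even. The first trial value exceeds $\hat\tau$, and all trial values belong to $\{\alpha_0\beta^j:j\in\mathbb Z\}$. Each trial value $t>\hat\tau$ leads to a point with $\xi=t\lambda\ge b/\beta=b+A$. But $\xi\le b$ on $\mathcal P$, by Lemma 7(e), (14) and $D\le\gamma Z/2$. So all these trial points are rejected.

By induction, the iterates are $u_{-M},\dots,u_{T-1},v_0,\dots,v_J$. Each has function value at least $\mu$, and $J\ge q_0^{T/4}$. This proves the theorem. □

Combining the two sections gives the main result.

**Theorem 4** *Fix $n\in\{2,\dots,\infty\}$, $\beta,\rho\in(0,1)$ and $\alpha_0,L,D>0$, and consider Algorithm 1 with $d_k=-\nabla f(x_k)$. As $\epsilon\to0$, the following statements hold.*

(i) *For fixed $S>0$, the supremum of $N_\epsilon$ over all $f$, $x_0$ and $\{\nu_k\}$ satisfying A1, A3 and A4 is*

$$\exp\big(\Theta(\epsilon^{-1/(1+2/n)})\big).$$

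(ii) *For the fixed sequence $\nu_k=\bar\nu(k+1)^{-s}$, with $\bar\nu>0$ and $s>1$, the supremum of $N_\epsilon$ over all $f$ and $x_0$ satisfying A1 and A3 is*

$$\exp\big(\Theta(\epsilon^{-1/(s+2/n)})\big).$$

*Proof* The upper bounds are Theorems 1 and 2.

For the lower bound in (i), apply Theorem 3 with $s=1$ and $\underline\nu=S/2$. Take $\nu_k=S/(2T)$ for $k<2T$ and $\nu_k=0$ afterwards. For (ii), condition (9) holds with $S=\bar\nu$ and $\underline\nu=2^{-s}\bar\nu$. In both cases, the choice $T=\lfloor(a/\epsilon)^{1/(s+2/n)}\rfloor$ gives $N_\epsilon>\exp(aT)$ for small $\epsilon$. □

*Remark 1* The examples satisfy all hypotheses of Theorem 2 in [10], and the constant in that theorem stays bounded over them. The gap in its proof is in the display preceding (16) of [10]. There, the factor $1/(\lambda_k\alpha_{k+1})$ in front of $\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2$ is replaced by an upper bound. This is justified only if the difference is non-negative, and in the expanding part of our trajectory it is negative. The non-convex and gradient-dominated results of [10] do not use this step.

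*Remark 2* The function values never increase along the constructed trajectory, so waiving sufficient decrease is enough to cause the slowdown. In the example for (i), the ordinary Armijo rule is in force after the first $2T$ iterations. By (4), the examples have bounded level sets, although these are exponentially large.

*Remark 3* By [10, Theorem 3], Algorithm 1 uses at most $2k+\mathcal O(1)$ function evaluations in $k$ iterations. Theorem 4 therefore also describes the evaluation complexity.

*Remark 4* The Metropolis-based rule of [11] tests a trial point $x^+$ with the relaxation $\bar\nu(k+1)^{-\max\{s,\,f(x^+)-f(x_k)\}}$. This term never exceeds $\bar\nu(k+1)^{-s}$, and it equals that value at all intended steps of our trajectory. The proofs above thus apply unchanged, and Theorem 4(ii) holds for this rule when $s>1$.

## 5 Worst-case complexity analysis: bounded step sizes

In the gradient-dominated case, Grapiglia and Sachs [10] use the capped update

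$$\alpha_{k+1}=\min\{\alpha_{\max},\,t_k/\beta\},\qquad\alpha_{\max}\ge\alpha_0.\tag{16}$$

The same update repairs the convex result. We include the short proof, which is the usual quasi-Fejér argument; see [4].

**Theorem 5** *Suppose that A1, A3 and A4 hold, and that $d_k=-\lambda_kg_k$ with $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$. If Algorithm 1 uses (16), then*

$$N_\epsilon\le\frac{D^2+\alpha_{\max}\lambda_{\max}B/\rho}{2\beta\bar\alpha\lambda_{\min}}\,\epsilon^{-1},$$

*where $\bar\alpha$ is defined in Lemma 1 with $c_1=\lambda_{\min}$ and $c_2=\lambda_{\max}$.*

*Proof* The induction in Lemma 1 still applies, so $\beta\bar\alpha\le t_k\le\alpha_{\max}$. By (1), $\rho t_k\lambda_k\|g_k\|^2\le E_k-E_{k+1}$. Convexity now gives

$$R_{k+1}^2\le R_k^2-2t_k\lambda_kF_k+t_k^2\lambda_k^2\|g_k\|^2\le R_k^2-2\beta\bar\alpha\lambda_{\min}F_k+\frac{\alpha_{\max}\lambda_{\max}}\rho(E_k-E_{k+1}).$$

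Summing over $k<N_\epsilon$ and using $F_k>\epsilon$ proves the bound. □

## 6 Conclusion

On smooth convex functions, summability of the relaxation terms does not ensure polynomial complexity in terms of the initial distance when the step size may grow without bound. For Algorithm 1 with steepest descent directions, the worst case is $\exp(\Theta(\epsilon^{-n/(n+2)}))$ in dimension $n\ge2$ and $\exp(\Theta(\epsilon^{-1}))$ in infinite dimension. Other gradient-related directions obey upper bounds of the same form. The choice $\nu_k=\bar\nu(k+1)^{-s}$ lowers the power of $\epsilon^{-1}$ in the exponent to $1/(s+2/n)$, so the complexity remains superpolynomial for every $s>1$. With scaled steepest descent directions, capping the step size gives $\mathcal O(\epsilon^{-1})$.

Our lower bounds use a different function for each accuracy, and they do not cover the averaging rule of Zhang and Hager [17]. We have also not determined the slowest asymptotic rate that one fixed function can produce, or the sharp constants in the exponents.
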